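\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newenvironment{pf}[1][Proof]{\medskip\noindent\textbf{#1:} }{\hfill$\Box$\medskip}

\begin{document}

\title{Thresholds for random sampling in nonlinear chirp space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chirps with real entire phases are sampled at one independent, uniformly distributed point in each unit interval. We find the almost sure growth thresholds of the phases for four properties: order zero for uniqueness of uniform limits of chirp sums, order $1/2$ for agreement of sample means with continuous means, exponential type zero for uniqueness of finite sums, and exponential type $0.99\ldots$, given by a capacity, for uniqueness of a single chirp. In the first three cases there are counterexamples for every placement of the points in their intervals.
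\end{abstract}

\section{Introduction. Entire phases, growth and random sampling}

Call an entire function $p$ a \textit{phase} if it is real on the real axis, and call $e^{ip(x)}$, $x\in\R$, its \textit{chirp}. With $M(r,p)=\max_{|z|\le r}|p(z)|$, the order and the exponential type of $p$ are
\[
\limsup_{r\to\infty}\frac{\log^+\log^+M(r,p)}{\log r}
\qquad\mbox{and}\qquad
\limsup_{r\to\infty}\frac{\log^+M(r,p)}{r}.
\]
Below, ``type'' always means exponential type. A \textit{chirp sum} is a finite linear combination of chirps, with complex coefficients. Phases of degree one give the trigonometric polynomials, and phases of degree two give the linear chirps.

A \textit{configuration} is a sequence
\[
x_n=n+X_n\in I_n=[n,n+1),\qquad n\in\Z .
\]
Probabilities, and the words ``almost every'', refer to independent $X_n$, uniform in $[0,1)$. Any other sampling rate reduces to this one by a dilation. For a positive integer $L$, the sampling error of a chirp is
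\begin{equation}
E_L(p)=\sum_{-L\le n<L}e^{ip(x_n)}-\int_{-L}^{L}e^{ip(x)}\,dx . \label{err}
\end{equation}

On the lattice $\Z$ the phases $0$ and $2\pi x$ cannot be told apart. Collet \cite{Collet} showed that the random displacements remove this aliasing for all almost periodic functions at once. The starting point of this paper is the following extension.

\begin{theorem}
(Carlen and Vilela Mendes \cite{CM}) For almost every configuration, the only uniform limit of sums of linear chirps that vanishes at all the $x_n$ is the zero function.
\end{theorem}

Their argument rests on a law of large numbers for the sum in (\ref{err}). In their last section they carry that law over to polynomial phases, in order to see how far the analysis can go. Here we answer this question for entire phases. The answer depends on what is to be recovered.

\begin{center}
\begin{tabular}{lll}
\hline
Property & Holds for & Fails in the class\\
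\hline
uniqueness, uniform limits & order $0$ & order $\le\varepsilon$\\
$E_L(p)=o(L)$ & $\log^+M=o(\sqrt r)$ & $\log^+M\le\varepsilon\sqrt r$\\
uniqueness, chirp sums & type $0$ & type $\le\varepsilon$\\
uniqueness, single chirps & type $<\tau_0$ & type $\le\tau_0$\\
\hline
\end{tabular}
\end{center}

Here $\varepsilon>0$ is arbitrary, and $\tau_0=0.99\ldots$ is defined in Section 5. Each positive statement holds outside a single null set of configurations. The first three negative statements hold for every configuration, so no other law of the $X_n$, random or not, does better. The fourth holds for almost every configuration.

Transcendental phases have been studied before in the theory of uniform distribution. Rauzy \cite{Rauzy} and Baker \cite{Baker} treat the sequence $p(n)$ modulo one under conditions of the form $\log M(r,p)=O(\log^\alpha r)$, with $\alpha<4/3$ in \cite{Baker}, and Drmota and Tichy \cite{DT} treat continuous means. The capacity which defines $\tau_0$ comes from Pisot's extension \cite{Pisot} of P\'olya's theorem on integer-valued entire functions; see Robinson \cite{Robinson}. Our use of the Borel transform and of Chebyshev polynomials is taken from that theory, which concerns the unperturbed lattice. Recovery from samples known modulo a constant is also the subject of \cite{BKR} and \cite{RO}, for band-limited functions that are bounded on $\R$. No boundedness is assumed here.

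Throughout, $C$ and $c$ are positive constants that may change from line to line, and $|A|$ is the Lebesgue measure of a set $A\subset\R$.

\section{A threshold result for uniform limits of chirp sums}

Let $V\ge1$ be a nondecreasing function on $[0,\infty)$. The phases with $\log^+M(r,p)=O(V(r))$ form a real vector space $\mathcal P_V$. Define $\mathcal C_V$ as the uniform closure on $\R$ of the chirp sums with phases in $\mathcal P_V$. For instance, $V(r)=\log(e+r)$ gives the polynomial phases of all degrees.

\begin{theorem}\label{closure}
(a) For almost every configuration the following holds. Whenever
\begin{equation}
\liminf_{r\to\infty}\frac{\log V(r)}{\log r}=0, \label{lower}
\end{equation}
every $f\in\mathcal C_V$ satisfies
\begin{equation}
\sup_{n\in\Z}|f(x_n)|=\sup_{x\in\R}|f(x)|. \label{norming}
\end{equation}
(b) If (\ref{lower}) fails, then $\mathcal C_V$ contains every continuous function that tends to zero at infinity. Hence a subset of $\R$ is a uniqueness set for $\mathcal C_V$ only if it is dense.
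\end{theorem}

Finitely many phases of order zero lie in a common $\mathcal P_V$ satisfying (\ref{lower}), and (\ref{norming}) passes to uniform limits. So (a) also covers the space generated by all phases of order zero.

A function that vanishes on the samples may be chosen after the samples are known. The law of large numbers is therefore needed with an exceptional set that does not depend on the phase.

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that, for almost every configuration, there is an $L_0$ with
\[
|E_L(p)|\le C\sqrt L\,\log\bigl(L+M(2L,p)\bigr)
\]
for all $L\ge L_0$ and all phases $p$.
\end{theorem}

The proof is the usual combination of a net with a large deviation bound.

\begin{lemma}\label{net}
For positive integers $d,L$ there is a set $\mathcal N_{d,L}$ of at most $e^{Cd^2}$ real polynomials such that every phase with $M(2L,p)\le2^d$ is within $2^{-d}$ of one of them on $[-L,L]$.
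\end{lemma}

\begin{pf}
Write $p(z)=\sum a_j(z/L)^j$, so that $|a_j|\le2^{d-j}$. On $[-L,L]$ the terms with $j\ge2d+2$ contribute at most $2^{-d-1}$. Rounding the other coefficients to the nearest multiple of $2^{-d}/(2d+2)$ costs at most another $2^{-d-1}$. Each rounded coefficient has at most $(4d+4)4^d+1$ possible values.
\end{pf}

\begin{pf}[Proof of theorem \ref{upper}]
For a fixed phase $q$, the error $E_L(q)$ is a sum of $2L$ independent centred variables. Hoeffding's inequality, applied to the real and imaginary parts, gives
\begin{equation}
\Pr(|E_L(q)|>t)\le4e^{-t^2/(8L)}. \label{hoeff}
\end{equation}
If $C_1$ is large, the probability that $|E_L(q)|>C_1d\sqrt L$ for some $q\in\mathcal N_{d,L}$ is thus at most $4e^{-d^2}$. This is summable over the pairs $(d,L)$ with $L\le2^d$, so almost surely only finitely many of these events occur. Given $p$, take $d=\lceil\log_2(L+M(2L,p))\rceil$. Replacing $p$ by its approximant in $\mathcal N_{d,L}$ changes $E_L$ by at most $4L2^{-d}\le4$.
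\end{pf}

We also use Cartan's estimate in the following form. For $0<\eta<1$ there is a $C_\eta$ such that every entire $u\not\equiv0$ satisfies
\begin{equation}
\log|u(x)|\ge\log M(L,u)-C_\eta\log\frac{M(12L,u)}{M(L,u)} \label{cartan}
\end{equation}
on $[-L,L]$, outside a set of measure at most $\eta L$. This is \cite[Ch.~I, Theorem 11]{Levin}, applied in the disc of radius $2L$ centred at a point of $|z|=L$ where $|u|=M(L,u)$.

\begin{pf}[Proof of theorem \ref{closure}(a)]
Fix a configuration as in Theorem \ref{upper}, and let $V$ satisfy (\ref{lower}). We claim that for any nonconstant $u_1,\dots,u_k\in\mathcal P_V$ there is a sequence of $L\to\infty$ along which
\begin{equation}
\frac1{2L}\sum_{-L\le n<L}e^{iu_j(x_n)}\to0,\qquad j=1,\dots,k. \label{claim}
\end{equation}
A phase of degree one satisfies this along all integers, by Theorem \ref{upper}, and may be discarded. For the others, $H_j(r)=\log M(r,u_j')$ increases to infinity and is at most $CV(r+1)$.

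Let $R\to\infty$ in such a way that $\log V(R)=o(\log R)$. Summing over the powers $L$ of $12$ in $[\sqrt R,R/13]$, we get by telescoping
\[
\sum_L\sum_j\log\frac{H_j(12L)}{H_j(L)}\le k\log(CV(R))=o(\log R).
\]
The terms are nonnegative, and there are at least $c\log R$ values of $L$. So one can select $L=L(R)$ with $H_j(12L)/H_j(L)\to1$ for every $j$. Also $\log^+M(2L,u_j)\le CV(R)=L^{o(1)}$, so that $E_L(u_j)=o(L)$.

It remains to bound the integral in (\ref{err}). Put $u=u_j$ and $A=M(L,u')$, and fix $\eta$. For large selected $L$, Cauchy's inequality gives $|u''|\le A^{5/4}$ on $[-2L,2L]$, and (\ref{cartan}) gives $|u'(x)|\ge A^{3/4}$ on $[-L,L]$ outside a set of measure at most $\eta L$. At such a point $x$, with $h=A^{-2/3}$,
\[
\left|\frac1h\int_0^he^{iu(x+t)}dt\right|\le\frac2{h|u'(x)|}+h^2A^{5/4}\le3A^{-1/12}.
\]
Integration in $x$ yields $|\int_{-L}^Le^{iu}|\le2h+\eta L+6LA^{-1/12}$. Since $A\to\infty$ and $\eta$ is arbitrary, (\ref{claim}) follows.

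Now let $f=\sum B_je^{ip_j}$ with $p_j\in\mathcal P_V$. The additive group generated by the functions $p_j-p_j(0)$ is finitely generated and torsion free, so it has a basis $q_1,\dots,q_m$. Its nonzero elements vanish at $0$ and hence are nonconstant. We have $f=P(q_1,\dots,q_m)$ for a trigonometric polynomial $P$ on the torus $\mathbb T^m$. For a positive integer $s$, expand $|P|^{2s}$ in characters and apply (\ref{claim}) to the nontrivial ones. With normalized measure on $\mathbb T^m$ this gives
\[
\sup_n|f(x_n)|^{2s}\ge\int_{\mathbb T^m}|P|^{2s}.
\]
Letting $s\to\infty$, we obtain $\sup_n|f(x_n)|\ge\max|P|\ge\sup|f|$. This is (\ref{norming}) for chirp sums, and therefore for their uniform limits.
\end{pf}

For part (b) we construct finitely many phases of small order that take turns at being close to zero. We use zeros of high multiplicity, a familiar device in minimum modulus theory.

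\begin{pf}[Proof of theorem \ref{closure}(b)]
Choose $0<\rho\le1$ with $V(r)\ge r^\rho$ for large $r$. Put $R=4^{1/\rho}$ and
\[
g(z)=\prod_{m\ge1}\left(1-\frac{z^2}{R^{2m}}\right)^{2^m}.
\]
From $\log(1+t^2)\le(2/\rho)t^\rho$ one gets $\log M(r,g)\le(2/\rho)r^\rho$.

Let $\delta=1/(4R^4)$ and $b=\sqrt{1+\delta}$, and suppose that $x$ is real with $R^m\le|x|\le bR^m$. The factors of $g(x)$ with index above $m$ have modulus at most $1$. The factor of index $m$ has modulus at most $\delta^{2^m}$, and that of index $m-l$ at most $(2R^{2l})^{2^{m-l}}$. As $\sum_{l\ge1}2^{-l}=1$ and $\sum_{l\ge1}l2^{-l}=2$,
\begin{equation}
|g(x)|\le(2R^4\delta)^{2^m}=2^{-2^m}. \label{small}
\end{equation}
Choose $k$ with $b^k\ge R$ and define the chirp sum
\[
f_0(x)=\prod_{j=0}^{k-1}\left(1-e^{ig(x/b^j)}\right).
\]
It is a product of nonzero entire functions, so $f_0\not\equiv0$. If $R^m\le|x|<R^{m+1}$, then (\ref{small}) applies to one of the points $x/b^j$. Hence $f_0$ tends to zero at infinity.

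Consider all chirp sums that tend to zero at infinity and whose phases satisfy $\log^+M(r,p)=O(r^\rho)$. They form a subalgebra of $\mathcal C_V$ which contains $f_0$ and is stable under conjugation, translation and multiplication by $e^{i\omega x}$, $\omega\in\R$. This algebra therefore has no common zero and separates points. By the Stone--Weierstrass theorem it is dense in $C_0(\R)$.
\end{pf}

The mean of $f_0$ against every chirp is zero. Thus, once a positive order is admitted, a function is no longer determined by its chirp coefficients.

\section{A lower bound for sample means}

By Theorem \ref{upper}, almost surely $E_L(p)=o(L)$ for all phases with $\log^+M(r,p)=o(\sqrt r)$, and $E_L(p)=O(L^{1/2+\rho})$ for all phases with $\log^+M(r,p)=O(r^\rho)$, $\rho>0$. For $\rho\le1/2$ neither statement can be improved.

\begin{theorem}\label{means}
Let $0<\rho\le1/2$ and $\tau>0$.

(a) For almost every configuration there is a phase $p$ with $M(r,p)\le e^{\tau r^\rho}$ for all $r$ and
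\[
\limsup_{L\to\infty}\frac{|E_L(p)|}{L^{1/2+\rho}}>0 .
\]

(b) If $\rho=1/2$, such a phase exists for every configuration. If $\rho<1/2$, it exists for every configuration when $L^{1/2+\rho}$ is replaced by $L^{1/2+\rho}/\log L$.
\end{theorem}

We first work at a single scale. Let $S$ be the set of the $2L$ integers in $[-2L,-L)\cup[L,2L)$, and let $\Delta_L=E_{2L}-E_L$ be the error made on the intervals $I_n$, $n\in S$. The following sublevel estimate is classical.

\begin{lemma}\label{sub}
Let $l\ge1$. If a smooth real function $\phi$ satisfies $|\phi^{(l)}|\ge\mu>0$ on an interval, then on that interval $|\{|\phi|\le\delta\}|\le2l(\delta/\mu)^{1/l}$.
\end{lemma}

\begin{pf}
If the measure exceeds $w>0$, the set contains $l+1$ points with consecutive gaps at least $w/l$. The divided difference of $\phi$ at these points is a value of $\phi^{(l)}/l!$. Therefore
\[
\frac{\mu}{l!}\le\delta\left(\frac lw\right)^l\sum_{i=0}^l\frac1{i!(l-i)!}=\frac{\delta}{l!}\left(\frac{2l}w\right)^l,
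\]
which is the required bound on $w$.
\end{pf}

Let $L,D,\ell$ be positive integers with $2\log_2L\le D\le\sqrt L$ and $2\ell\le D$. Put $d=\lfloor D/\ell\rfloor$, and let $\mathcal Q$ consist of the $2^{dD}$ polynomials
\[
q(z)=(8z/L)^D\sum_{j=0}^{d-1}m_j(z/L)^j,\qquad m_j\in\{1,\dots,2^D\}.
\]

\begin{lemma}\label{family}
If $q$ is a member of $\mathcal Q$, or a difference of two distinct members, then
\begin{equation}
|q(z)|\le2^{-D}\max(1,64|z|/L)^{2D} \label{size}
\end{equation}
and, with an absolute constant $C_0$,
\begin{equation}
\sum_{n\in S}\left|\int_{I_n}e^{iq(x)}dx\right|\le C_0(4^{-\ell}L+1). \label{osc}
\end{equation}
\end{lemma}

\begin{pf}
In both cases the $m_j$ are integers of modulus at most $2^D$, not all zero. With $t=z/L$ one has $|q(z)|\le32^D\max(|t|^D,|t|^{2D})$, which gives (\ref{size}).

Next, $q'(z)=L^{-1}8^Dt^{D-1}Q(t)$, where $Q(t)=\sum(D+j)m_jt^j$ is a nonzero integer polynomial of degree $l<d$. The set of real $t$ with $|Q(t)|\le4^{-D}$ is empty if $l=0$. Otherwise Lemma \ref{sub}, with $\mu=l!$, bounds its measure by $2e\,4^{-\ell}$. This set contributes $O(4^{-\ell}L)$ to (\ref{osc}).

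On the rest of $L\le|x|\le2L$ we have $|q'(x)|\ge2^D/L\ge L$. Cut it at the integers and at the zeros of $q''$. This leaves $O(L)$ intervals on which $q'$ is monotone, and by integration by parts each contributes $O(1/L)$.
\end{pf}

Two known inequalities will supply a large error. The first is Welch's bound \cite{Welch}: for unit vectors $v_1,\dots,v_J\in\mathbb C^N$ and an integer $s\ge1$,
\begin{equation}
\max_{a\ne b}|\langle v_a,v_b\rangle|^{2s}\ge\frac{J/B-1}{J-1},\qquad B=\binom{N+s-1}{s}. \label{welch}
\end{equation}
The right side is at least $1/(2B)$ when $J\ge2B$. The second is Talagrand's minoration for Bernoulli sums \cite{Talagrand}: if $J$ real vectors $y_a$ have mutual Euclidean distances at least $\alpha$ and coordinates bounded by $2$, then for independent random signs $\epsilon_n$
\begin{equation}
\E\max_a\sum_n\epsilon_ny_{a,n}\ge c\min\bigl(\alpha\sqrt{\log J},\alpha^2\bigr). \label{tal}
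\end{equation}

\begin{lemma}\label{scale}
There are absolute constants $c,\beta_0>0$ with the following property. Let $L,D$ be positive integers with $2\log_2L\le D\le\beta_0\sqrt L$, and put $\beta=D/\sqrt L$. For every configuration some real polynomial $q$ satisfying (\ref{size}) has
\[
|\Delta_L(q)|\ge cD\sqrt L/\log(1/\beta).
\]
With probability at least $1-e^{-cD^2}$, some such $q$ has $|\Delta_L(q)|\ge cD\sqrt L$.
\end{lemma}

\begin{pf}
A small $\beta_0$ forces $L$ and $D$ to be large. Write $v_q=(e^{iq(x_n)})_{n\in S}$.

For the first assertion take $\ell=\lceil\log_2(1/\beta)\rceil$, so that $8\le\ell\le D/2$. Take $s=\lfloor d^2/4\rfloor$, so that $D^2/(32\ell^2)\le s\le L$. With $N=2L$ in (\ref{welch}),
\[
2B\le(18L/s)^s\le(24\ell/\beta)^{2s}\le2^{4\ell s}\le2^{dD}.
\]
Applied to the vectors $v_q/\sqrt{2L}$, $q\in\mathcal Q$, Welch's bound gives a difference $q$ of two distinct members with
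\[
\Bigl|\sum_{n\in S}e^{iq(x_n)}\Bigr|\ge\frac{\beta L}{12\ell}.
\]
By (\ref{osc}) the corresponding integral is at most $2C_0\beta^2L$ in modulus. For small $\beta_0$ this is less than half of the last bound. Since $\beta L=D\sqrt L$, the assertion follows.

For the second assertion take for $\ell$ an absolute constant so large that the right side of (\ref{osc}) is at most $L/50$ for large $L$. For distinct $q,\tilde q\in\mathcal Q$ we then have $\|\E v_q\|_2^2\le L/50$ and $|\E\langle v_q,v_{\tilde q}\rangle|\le L/50$. Inequality (\ref{hoeff}) also holds for $\Delta_L$. Apply it with $t=L/2$ to the differences $q-\tilde q$, of which there are at most $4^{\beta_0^2L}$. With probability at least $1/2$, all the inner products $\langle v_q,v_{\tilde q}\rangle$ have modulus at most $L$. In that event the centred vectors $y_q=v_q-\E v_q$ satisfy
\[
\|y_q-y_{\tilde q}\|_2\ge\sqrt{2L}-2\sqrt{L/50}\ge\sqrt L .
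\]
Regard them as vectors in $\R^{4L}$, apply (\ref{tal}) conditionally on the configuration, and separate real from imaginary parts. This gives
\[
\E\max_{q\in\mathcal Q}\Bigl|\sum_{n\in S}\epsilon_ny_{q,n}\Bigr|\ge cD\sqrt L .
\]
By the symmetrization inequality for independent centred summands, the left side is at most $2\E Z$, where $Z=\max_{q\in\mathcal Q}|\Delta_L(q)|$. Changing one $x_n$ changes $Z$ by at most $2$. The bounded differences inequality now gives $\Pr(Z<\frac12\E Z)\le e^{-cD^2}$.
\end{pf}

To combine the scales, we show that any given polynomial phase can be erased on a distant block by an arbitrarily small perturbation.

\begin{pf}[Proof of theorem \ref{means}]
Let $\mathcal B$ be the completion of the real polynomials in the norm $\|p\|=\sup_z|p(z)|e^{-\tau|z|^\rho}$. Its elements are phases, and each $\Delta_L$ is continuous on it. Put $D=\lfloor aL^\rho\rfloor$ with $a=\min(\beta_0,\rho\tau/16)$. Since $\log^+w\le w^\rho/\rho$, the bound (\ref{size}) implies $\|q\|\le2^{-D}$.

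For all large $L$, Lemma \ref{scale} thus provides polynomials $q_L$ with $\|q_L\|\to0$ and $|\Delta_L(q_L)|\ge\theta_L$. For every configuration one may take $\theta_L=cD\sqrt L/\log(\sqrt L/D)$. For almost every configuration one may take $\theta_L=cD\sqrt L$, by the Borel--Cantelli lemma.

Let $p_0$ be a real polynomial and put
\[
\phi_L(z)=\left(1-\frac{z^2}{4L^2}\right)^{\lceil\log^2L\rceil}.
\]
On $|z|\le\sqrt L$ we have $\phi_L\to1$ uniformly. On $|z|\ge\sqrt L$ we have $|\phi_L(z)|\le\exp(C\log^3|z|)$. Hence $\|p_0\phi_L-p_0\|\to0$. For real $x$ with $L\le|x|\le2L$, on the other hand, $|\phi_L(x)|\le(3/4)^{\log^2L}$, so $p_0\phi_L=o(1/L)$ there. Consequently
\[
p_0\phi_L+q_L\to p_0\ \mbox{ in }\mathcal B,\qquad|\Delta_L(p_0\phi_L+q_L)|\ge\theta_L-o(1).
\]
It follows that, for each large $K$, the open set $\bigcup_{L\ge K}\{p:|\Delta_L(p)|>\theta_L/2\}$ is dense in $\mathcal B$. By Baire's theorem some $p$ with $\|p\|\le1$ lies in all these sets. For this $p$, one of $|E_L(p)|$ and $|E_{2L}(p)|$ exceeds $\theta_L/4$ for infinitely many $L$. Finally, $\log(\sqrt L/D)$ is bounded if $\rho=1/2$ and is $O(\log L)$ otherwise. Both parts follow.
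\end{pf}

\section{Finite sums of chirps}

When uniform limits are excluded, uniqueness persists well past the point at which sample means fail.

\begin{theorem}\label{sums}
(a) For almost every configuration, a chirp sum with phases of type zero that vanishes at all the $x_n$ is identically zero.

(b) For every configuration and every $\tau>0$, some nonzero chirp sum with phases of type at most $\tau$ vanishes at all the $x_n$.
\end{theorem}

The role of Hoeffding's inequality is now played by an estimate for small values.

\begin{lemma}\label{wr}
Let $F=\sum_{j=1}^kB_je^{ip_j}\not\equiv0$ have phases of type zero. For large $L$, at least $L$ of the integers $n\in[-L,L)$ satisfy
\[
|\{x\in I_n:|F(x)|\le\delta\}|\le e^{o(L)}\delta^{1/k}\qquad(0<\delta<1),
\]
where the term $o(L)$ depends on $F$ but not on $n$ or $\delta$.
\end{lemma}

\begin{pf}
Decreasing $k$ if necessary, assume that the chirps are linearly independent and that $B_1\ne0$. Write $(e^{ip_j})^{(l)}=Q_{lj}e^{ip_j}$. The $Q_{lj}$ are polynomials in the derivatives of $p_j$, so they are entire of type zero. So is
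\[
W=\det(Q_{lj})_{0\le l<k,\ 1\le j\le k}.
\]
Up to a factor without zeros, $W$ is the Wronskian of linearly independent analytic functions. Thus $W\not\equiv0$.

By (\ref{cartan}) with $\eta=1/2$, at least $3L/2$ of the intervals $I_n\subset[-L,L]$ contain a point where $\log|W|\ge-o(L)$. By Jensen's formula, $W$ has $o(L)$ zeros in $|z|\le2L$. So for at least $L$ of these $n$ the disc $|z-n|<2$ contains no zero. Harnack's inequality for $\log M(2L,W)-\log|W|$ in that disc shows that $|W|\ge e^{-o(L)}$ on all of $I_n$.

Fix such an $n$. Cramer's rule for the system $F^{(l)}=\sum_jQ_{lj}B_je^{ip_j}$, $l<k$, gives $\max_{l<k}|F^{(l)}|\ge e^{-o(L)}$ at each point of $I_n$. Also $\max_{l\le k}|F^{(l)}|\le e^{o(L)}$ on $I_n$. Hence $I_n$ splits into $e^{o(L)}$ intervals, on each of which the real or the imaginary part of one $F^{(l)}$, $l<k$, has modulus at least $\mu=e^{-o(L)}$. If $l\ge1$, apply Lemma \ref{sub}. If $l=0$, the sublevel set misses that interval unless $\delta\ge\mu$, and for $\delta\ge\mu$ the asserted bound is trivial.
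\end{pf}

\begin{pf}[Proof of theorem \ref{sums}]
(a) It suffices to treat a fixed number $k$ of terms, with $|B_j|\le1$. Put $d=\lceil\kappa L\rceil$ and $\delta=2k2^{-d}$, where $\kappa>0$ will depend only on $k$. Let $\mathcal G_L$ be the set of sums $\sum_{j=1}^kb_je^{iq_j}$ with $q_j\in\mathcal N_{d,L}$ and with $b_j$ in a fixed $2^{-d}$-net of the unit disc of size $O(4^d)$. It has at most $e^{Ckd^2}$ elements. For $G\in\mathcal G_L$, let $\Omega_G$ be the event that $|G(x_n)|\le\delta$ for $-L\le n<L$. Call $G$ \textit{rare} if
\[
\Pr(\Omega_G)=\prod_{-L\le n<L}|\{x\in I_n:|G(x)|\le\delta\}|\le2^{-dL/(2k)} .
\]
For small $\kappa$, the numbers $e^{Ckd^2}2^{-dL/(2k)}$ are summable in $L$. So almost surely, for all large $L$, no $\Omega_G$ with $G$ rare occurs.

Fix such a configuration, and suppose that a $k$-term sum $F\not\equiv0$ with phases $p_j$ of type zero vanishes on it. For large $L$ we have $M(2L,p_j)\le2^d$. By Lemma \ref{net}, some $G\in\mathcal G_L$ satisfies $|F-G|\le\delta$ on $[-L,L]$, and then $\Omega_G$ occurs. But $|G|\le\delta$ implies $|F|\le2\delta$ there, so Lemma \ref{wr} bounds the product above by $(e^{o(L)}(2\delta)^{1/k})^L$. Thus $G$ is rare for large $L$, a contradiction.

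(b) Choose an integer $m\ge\pi/\tau$. For $0\le j<m$ put
\[
p_j(z)=\prod_{|n|\le1}(z-x_{j+mn})\prod_{n\ge2}\left(1-\frac z{x_{j+mn}}\right)\left(1-\frac z{x_{j-mn}}\right).
\]
For $n\ge2$, the two points $x_{j\pm mn}$ have modulus at least $m(n-1)$, and their sum lies in $[0,2m]$. So the $n$th pair of factors differs from $1$ by at most $t^2/(n-1)^2$, where $t=1+|z|/m$. Comparison with the product for $\sinh\pi t$ shows that $p_j$ is a nonconstant phase of type at most $\pi/m$. The chirp sum $\prod_j(1-e^{ip_j})$ is the required example.
\end{pf}

The number of terms in this example grows as $\tau\to0$. For the difference of two chirps the threshold is positive, and we now determine it.

\section{Single chirps}

Let $\gamma(\tau)$ be the logarithmic capacity of
\[
K_\tau=\{2\cosh\zeta:|\zeta|\le\tau\}.
\]
If $0<\sigma<\tau$, then $K_\tau$ contains a neighbourhood of $K_\sigma$, and hence a dilate $(1+\varepsilon)K_\sigma$. So $\gamma$ is strictly increasing. Define $\tau_0=\sup\{\tau:\gamma(\tau)<1\}$. Then $\gamma<1$ below $\tau_0$ and $\gamma>1$ above it.

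To locate $\tau_0$, let $R=\tau^2\le1$. The set $K_\tau-2$ is the image of $|w|\le R$ under the univalent map $w+w^2/12+w^3/360+\cdots$. Its area is at least $\pi(R^2+R^4/72)$, and it lies in the disc with centre $R^2/12$ and radius $R\sqrt{1+R^2/36}+1/350$. The capacity is at least $\sqrt{\mbox{area}/\pi}$ and at most this radius \cite[Ch.~5]{Ransford}. It follows that
\[
0.991\le\tau_0\le0.997 .
\]

\begin{theorem}\label{single}
For almost every configuration both of the following hold.

(a) Two chirps with phases of type less than $\tau_0$ that agree at all the $x_n$ are equal.

(b) For every sequence $(\xi_n)_{n\in\Z}$ of complex numbers of modulus one, there is a continuum of chirps, with phases of type at most $\tau_0$, such that $e^{ip(x_n)}=\xi_n$ for all $n$.
\end{theorem}

Write $\|u\|_\sigma=\sup_z|u(z)|e^{-\sigma|z|}$. The first lemma allows us to pass between the lattice and a configuration at polynomial cost.

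\begin{lemma}\label{move}
Let $a_1,\dots,a_K$, $K\ge2$, be distinct real numbers, at most two of which lie in any closed interval of length one, and let $|b_l-a_l|\le1$. If the entire function $u$ vanishes at the $a_l$, then
\[
v(z)=u(z)\prod_{l=1}^K\frac{z-b_l}{z-a_l}
\]
satisfies $\|v\|_\sigma\le e^\sigma K^C\|u\|_\sigma$ for every $\sigma>0$, with $C$ absolute.
\end{lemma}

\begin{pf}
At most six of the $a_l$ are within distance $3/2$ of a given $z$. So some circle about $z$, of radius less than one, stays at distance at least $1/20$ from all the $a_l$. At a point $w$ of this circle the product has modulus at most $\exp\sum_l|w-a_l|^{-1}\le K^C$. Apply the maximum principle.
\end{pf}

\begin{lemma}\label{extra}
(a) For $0<\sigma<\tau_0$ there are $C$ and $\theta<1$ such that, for every configuration, every $N\ge2$ and every entire $p$ with $p(x_n)=0$ for $|n|<N$,
\[
|p(x_{\pm N})|\le C\theta^N\|p\|_\sigma .
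\]

(b) For almost every configuration, every $\tau>\tau_0$ and all sufficiently large $|m|$, there is a real polynomial $q$ with $\|q\|_\tau\le m^{-2}$ and
\begin{equation}
q(x_m)=1,\qquad q(x_n)=0\quad(|n|\le|m|,\ n\ne m). \label{interp}
\end{equation}
\end{lemma}

\begin{pf}
Let $t_N(\tau)$ be the least supremum norm on $K_\tau$ of a monic polynomial of degree $N$. By the theorem of Fekete and Szeg\H o \cite[\S5.5]{Ransford}, $t_N(\tau)^{1/N}\to\gamma(\tau)$.

Let $m=sN$ with $s=\pm1$, and put $y_l=|x_m-x_{m-sl}|$ for $l\ge1$. Then $|y_l-l|<1$. The substitution $z\mapsto sz+X_m$ sends $N$ to $x_m$ and $N-y_l$ to $x_{m-sl}$. It changes $\|\cdot\|_\sigma$ by a factor at most $e^\sigma$.

(a) Use Lemma \ref{move} to move the zeros $N-y_l$, $1\le l<2N$, of $p(sz+X_m)$ to the integers $N-l$. The resulting function $u$ vanishes at the integers $|n|<N$. Since $\prod_{l<2N}y_l/l\le2N$, it satisfies
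\[
\|u\|_\sigma\le CN^C\|p\|_\sigma,\qquad|p(x_m)|\le2N|u(N)|.
\]
Fix $\tau\in(\sigma,\tau_0)$. By Cauchy's inequalities, the Borel transform $\sum_ju^{(j)}(0)\zeta^{-j-1}$ is bounded by $C\|u\|_\sigma$ on $|\zeta|=\tau$. Thus $u(z)=\int e^{z\zeta}d\nu(\zeta)$ for a measure $\nu$ on this circle of total variation at most $C\|u\|_\sigma$.

Let $T$ be the monic polynomial that attains $t_{N-1}(\tau)$. Then $e^\zeta T(2\cosh\zeta)$ is $e^{N\zeta}$ plus a combination of the $e^{n\zeta}$ with $|n|<N$. Hence
\[
|u(N)|=\left|\int e^\zeta T(2\cosh\zeta)\,d\nu(\zeta)\right|\le Ct_{N-1}(\tau)\|u\|_\sigma ,
\]
and any $\theta\in(\gamma(\tau),1)$ will do.

(b) We have $\Pr(y_1<1/N)=1/(2N^2)$. So almost surely $y_1\ge1/N$ for all large $|m|$, and we use nothing else about the configuration.

Fix $\sigma\in(\tau_0,\tau)$. By the Hahn--Banach theorem there is a complex measure $\nu$ of total variation one on $|\zeta|\le\sigma$ that annihilates $(2\cosh\zeta)^n$ for $0\le n\le N$ and gives $(2\cosh\zeta)^{N+1}$ the integral $t_{N+1}(\sigma)$. Put $u(z)=\int2\cosh(z\zeta)\,d\nu(\zeta)$. For $n\ge1$, $2\cosh n\zeta$ is a monic polynomial of degree $n$ in $2\cosh\zeta$. Therefore
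\[
\|u\|_\sigma\le2,\qquad u(n)=0\quad(|n|\le N),\qquad u(N+1)=t_{N+1}(\sigma).
\]
Replacing $u$ by $\frac12(u(z)+\overline{u(\bar z)})$, we may assume that it is real on $\R$.

Now move the zeros $N-l$, $1\le l\le2N$, of $u(z+1)$ to $N-y_l$. This multiplies the value at $N$ by $\prod_{l\le2N}y_l/l\ge y_1/(2N)\ge1/(2N^2)$. Undoing the substitution and normalizing, we get a phase $q$ satisfying (\ref{interp}), with $\|q\|_\sigma\le CN^C/t_{N+1}(\sigma)$. This bound decays exponentially, because $\gamma(\sigma)>1$.

It remains to replace $q$ by a polynomial. By Cauchy's inequalities, the term of degree $j$ in its Taylor series has $\|\cdot\|_\tau$-norm at most $(\sigma/\tau)^j\|q\|_\sigma$. So the series converges in $\|\cdot\|_\tau$. Take a long partial sum, and restore (\ref{interp}) by adding a Lagrange polynomial of degree at most $2N$. The norm of this correction tends to zero as the partial sum lengthens.
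\end{pf}

\begin{pf}[Proof of theorem \ref{single}]
(a) For a given configuration, let $\mathcal Z$ be the set of phases of type less than $\tau_0$ with $p(x_n)\in2\pi\Z$ for all $n\ne0$. We show that $\mathcal Z$ is countable. It does not depend on $x_0$, so for this purpose we may take $x_0=0$.

Fix a rational $\sigma\in(0,\tau_0)$ and an integer $A$, and consider the members of $\mathcal Z$ with $\|zp(z)\|_\sigma\le A$. Let $u$ be a difference of two of them, and suppose that $u(x_n)=0$ for $0<|n|<N$. If $N\ge N_0(\sigma,A)$, then Lemma \ref{extra}(a), applied to $zu(z)$, gives $|u(x_{\pm N})|<2\pi$. Hence $u(x_{\pm N})=0$, and by induction $u(x_n)=0$ for all $n\ne0$. By Jensen's formula, a nonzero entire function with these zeros has type at least $2$. So $u\equiv0$. Each of the members considered is thus determined by the integers $p(x_n)/2\pi$, $0<|n|<N_0$, and $\mathcal Z$ is countable.

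A nonconstant member of $\mathcal Z$ takes values in $2\pi\Z$ at only countably many points. Given the $x_n$ with $n\ne0$, the point $x_0$ almost surely avoids all these points, for all members at once. By Fubini's theorem, the event that some nonconstant phase of type less than $\tau_0$ has $p(x_n)\in2\pi\Z$ for every $n$ has probability zero. This event is measurable: the pairs $(X,p)$ with $X\in[0,1]^{\Z}$, $\|p\|_\sigma\le A$, $M(1,p')\ge1/A$ and all $p(n+X_n)\in2\pi\Z$ form a compact set, for locally uniform convergence of phases, and the event is given by a countable union of projections of these sets. Part (a) follows on taking the difference of the two phases.

(b) By Lemma \ref{extra}(b), if $\tau_m$ decreases slowly enough to $\tau_0$ as $|m|\to\infty$, there are real polynomials $q_m$ satisfying (\ref{interp}) and $\|q_m\|_{\tau_m}\le m^{-2}$ for all large $|m|$. For the remaining $m$ take any real polynomials satisfying (\ref{interp}). Then $\sum_m\|q_m\|_\tau<\infty$ for every $\tau>\tau_0$. So for all $c_m\in[0,4\pi)$ the sum $p=\sum_mc_mq_m$ is a phase of type at most $\tau_0$.

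Order the indices as $0,1,-1,2,-2,\dots$. The value $p(x_m)$ equals $c_m$ plus a quantity that depends only on earlier coefficients. At each step there are therefore two choices of $c_m$ with $e^{ip(x_m)}=\xi_m$. Distinct sequences of choices give distinct phases, and a chirp has only countably many phases. This gives a continuum of chirps.
\end{pf}

For sampling with step $\lambda$ the critical type becomes $\tau_0/\lambda$. Below it, the samples almost surely identify the chirp. At the critical type, every sequence of samples of modulus one is already produced by a continuum of chirps.

\end{document}
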